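# The Trade-off between Truck Utilization and Order Delay in Capacitated Stochastic Clearing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shipment consolidation makes orders wait so that trucks leave full. We determine how much waiting this takes when orders have random weights. Orders arrive as a Poisson process with rate $\lambda$, and their weights are i.i.d. with mean $\mu$ and a bounded density on $[0,b]$. A truck may leave at any time with any set of waiting orders of total weight at most $c$. Let $q=c/\mu$, and let $AOD^*$ be the least average order delay of a policy that uses at most $1+\varepsilon$ times as many trucks as perfectly full loads would require.

For fixed $c$, we show that $AOD^*$ has exact order $\varepsilon^{-1/(\lfloor q\rfloor-1)}$ as $\varepsilon\to0$. This holds for every such density once $c$ is large enough, and for every nonincreasing density and every $c>b$ with $q$ not an integer. Periodic dispatching has delay at least of order $1/\varepsilon$.

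For $c\to\infty$ and $\varepsilon\to0$ with $q^{-1}\log(1/\varepsilon)\to R<\infty$, we obtain the sharp asymptotics $AOD^*\sim(\frac12+\beta)q/\lambda$, where $(1+\beta)\log(1+\beta)-\beta\log\beta=R$. Online policies attain both laws, and neither law changes if all future weights are known in advance.

## 1 Introduction & Motivation

A stochastic clearing system, in the sense of Stidham [21], accumulates random input and releases it in batches. In shipment consolidation the input consists of customer orders, and each batch is a truckload. The basic question is how much delay must be accepted for a given utilization of the trucks.

Wei, Çetinkaya and Cline [23] answer this question for identical orders and Poisson arrivals. Among renewal-type policies that ship an integer number $q$ of orders per truck on average, the *average order delay* ($AOD$) is smallest when every truck leaves with exactly $q$ orders. The minimum is $(q-1)/(2\lambda)$. If a truck holds $q$ orders, every truck is then full.

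The question changes when orders are indivisible and have different weights. If the weights have a density, no set of orders fills a truck exactly. The dispatcher can come close by choosing which orders to load, but having a choice means keeping other orders waiting. The system is then only partly cleared, and its state is the whole list of waiting weights.

In this paper we determine the optimal trade-off for this system in two regimes. For a fixed truck, under the conditions stated in the abstract, the optimal delay diverges as utilization approaches one. The exponent depends only on the integer part of the mean number of orders in a full truck. For large trucks we find the optimal delay to first order, and it is given by the entropy of a geometric distribution. In both regimes the law depends on the weight distribution only through its mean, apart from multiplicative constants in the first.

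Section 2 reviews earlier work and states the model and results. Section 3 gives a formula for $AOD$ under partial clearing, and Section 4 develops the properties of random loads that we need. Sections 5 and 6 treat fixed and large capacities, and Section 7 concludes.

## 2 Relevant Literature & Contributions of Current Paper

Our starting point is [23], which completes the comparison of consolidation policies begun by Çetinkaya, Mutlu and Wei [3]. Both papers count orders and clear the system completely at each dispatch, and [23] asks for extensions to more general input.

Random weights are classical in bin packing [4], where the objective is unused capacity. Courcoubetis and Weber [6] and Csirik et al. [7] treat finitely many sizes, while Shor [20] and Liu and Li [15] treat online packing with continuous sizes. In these models an item is assigned to a bin on arrival. Coffman and Stolyar [5] and Gamarnik [10] study the stability of a queue of items served by bins at fixed epochs. Epstein [8] and Lu, Ren and Liu [16] study competitive ratios for packing with delay costs, and [16] also solves a Poisson model in which every item has size $1/2$. Kanoria [13] obtains trade-offs between the number of waiting units and match quality for pairs in space.

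For a single random instance, exponentially accurate subset sums and partitions are well studied [1, 2, 17]. A consolidation system must reach such accuracy indefinitely, and it must also ship the orders that earlier trucks passed over. We know of no earlier determination of the resulting delay.

**The model.** Orders arrive at the epochs $\tau_1<\tau_2<\cdots$ of a Poisson process with rate $\lambda$. Their weights $w_1,w_2,\dots$ are i.i.d. and independent of these epochs. Throughout, the weight distribution $F$ is known and has a density $f\le M$ supported in $[0,b]$, with mean $\mu$ and variance $\sigma^2$. Trucks have capacity $c>b$ and are always available. We write
$$q=c/\mu,\qquad k=\lfloor q\rfloor .$$
A policy chooses departure times and, for each truck, a set of waiting orders of total weight at most $c$. It may randomize. We distinguish three classes.

- An *online* policy uses the past arrival epochs and weights.
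- An *informed* policy also knows all future weights, though not future arrival epochs. This class includes the online policies.
- A *time-based* policy (TP) dispatches one truck every $T$ time units, with any loading rule.

Let $Q(u)$ be the number of orders waiting at time $u$, and let $W_n=\int_0^{\tau_n}Q(u)\,du$. Let $K_n$ be the number of nonempty trucks that leave before $\tau_{n+1}$. Define
$$AOD=\limsup_{n\to\infty}\frac{\mathbb E[W_n]}{n}.$$
Perfectly full loads would require $1/q$ trucks per order. We call a policy *$\varepsilon$-efficient* if
$$\limsup_{n\to\infty}\frac{\mathbb E[K_n]}{n}\le\frac{1+\varepsilon}{q}.$$
As in [23], this is a constraint on the mean cycle length. Let $AOD^*(c,\varepsilon)$ be the infimum of $AOD$ over $\varepsilon$-efficient online policies.

For a fixed capacity we use one of two assumptions.

**(A)** $c\ge c_0$, where $c_0$ is a sufficiently large constant depending only on $F$ and $b$.

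**(B)** $f$ is nonincreasing on $[0,b]$.

Our results are the following.

- Under (A), or under (B) with $q$ not an integer, $AOD^*(c,\varepsilon)=\Theta(\varepsilon^{-1/(k-1)})$ as $\varepsilon\to0$ (Theorems 5.1 and 5.2).
- Every TP with the same frequency has $AOD$ at least of order $1/\varepsilon$ (Theorem 5.3). Under the preceding assumptions, it loses an unbounded factor when $k\ge3$.
- If $c\to\infty$, $\varepsilon\to0$ and $q^{-1}\log(1/\varepsilon)\to R<\infty$, then $\lambda AOD^*/q\to\frac12+g^{-1}(R)$, where $g(\beta)=(1+\beta)\log(1+\beta)-\beta\log\beta$ (Theorem 6.1).

All lower bounds hold for informed policies. For example, if weights are uniform on $[0,1]$ and $c=2.25$, then $q=4.5$ and the optimal delay has order $\varepsilon^{-1/3}$.

## 3 Average Order Delay ($AOD$)

Let $Q_n=Q(\tau_n-)$ and $L_n=Q_{n+1}$. Suppose the $i$th nonempty truck carries $k_i$ orders and leaves $\ell_i$ behind, with simultaneous departures listed in any order. The following lemma extends the formula of [23], which is the case $\ell_i=0$.

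**Lemma 3.1.** *For every informed policy, $\lambda\mathbb E[W_n]=\sum_{i\le n}\mathbb E[Q_i]$, and*
$$\sum_{i=1}^nQ_i=\sum_{i=1}^{K_n}\Big[\binom{k_i}2+k_i\ell_i\Big]+\binom{L_n}2. \tag{1}$$

*Proof.* The integral of $Q(u-)$ against the compensated Poisson process is a martingale, and $Q(u-)\le n$ for $u\le\tau_n$. Optional stopping at $\tau_n$ gives the first claim. The number of pairs of waiting orders rises by $Q_i$ at the $i$th arrival and falls by $\binom{k_i}2+k_i\ell_i$ at the $i$th departure. This gives (1). ∎

Let $V_n$ be the total unused capacity of the first $K_n$ trucks.

**Lemma 3.2.** *An $\varepsilon$-efficient informed policy with finite $AOD$ satisfies, as $n\to\infty$,*
$$\mathbb E[L_n]=o(n),\qquad \mathbb E[K_n]\ge n/q-o(n),\qquad \mathbb E[V_n]\le\mu\varepsilon n+o(n).$$

*Proof.* Lemma 3.1 gives $\mathbb E[L_n^2]=O(n)$. The other claims follow from $0\le V_n\le cK_n-\sum_{i\le n}w_i+bL_n$. ∎

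Table 1 summarizes the expressions for $AOD$.

| Policy and regime | $\lambda\cdot AOD$ |
|---|---|
| Optimal, identical orders, integer $q$ [23] | $(q-1)/2$ |
| Optimal, fixed $c$, assumptions of Theorem 5.2 | $\Theta(\varepsilon^{-1/(k-1)})$ |
| Optimal, $c\to\infty$, $\varepsilon=e^{-Rq}$ with $R>0$ | $(\frac12+g^{-1}(R)+o(1))\,q$ |
| TP with frequency $(1+\varepsilon)\lambda/q$ | at least $\frac{\mu^2+\sigma^2}{2\mu b\varepsilon}-\frac c{2b}$ |

*Table 1: Average order delay at a prescribed dispatch frequency.*

## 4 Properties of Random Loads

We first divide the distribution $F$ into exact loads. We then turn such a division into nearly full trucks for a random sample.

The local limit theorem for bounded densities [9, Section XV.5] gives an integer $t\ge2$ and a constant $a>0$ such that the $t$-fold convolution of $f$ satisfies
$$f^{*t}\ge a\quad\text{on }[t\mu-2b,\ t\mu+2b]. \tag{2}$$
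We fix $t$ and $a$ for the rest of the paper.

The *intensity* of a measure $\Gamma$ on finite tuples $x$ is the measure $\int\sum_s\delta_{x_s}\,\Gamma(dx)$. A distribution $G$ is *$j$-mixable* if some random $j$-tuple with constant sum has intensity $jG$. Puccetti, Wang and Wang [19] prove mixability for large $j$ when the density is bounded below on an interval that supports it. We need a version without that assumption.

**Lemma 4.1.** *Let $L=tM/a$. Let $G\ge F/2$ be a distribution on $[0,b]$ whose mean $\nu$ satisfies $|\nu-\mu|\le b/(3L)$. Then $G$ is $j$-mixable for every $j\ge4L$.*

*Proof.* Note that $L\ge t$. For $y$ in the interval (2), let $\kappa_y$ be the law of $t$ independent weights conditioned to have sum $y$. Each coordinate has density $f(x)f^{*(t-1)}(y-x)/f^{*t}(y)$. Hence $\kappa_y$ has intensity at most $LF$.

Let $\widetilde G\ge F/4$ be any distribution on $[0,b]$ with mean $\nu$. Then $G'=(j\widetilde G-LF)/(j-L)$ is a distribution with mean $\nu'=\nu+L(\nu-\mu)/(j-L)$. With $U$ uniform on $[0,1]$, take the quantiles of $G'$ at the levels $(s-1+U)/(j-t)$, $1\le s\le j-t$. They have intensity $(j-t)G'$. Since the quantile function is monotone, their sum $S$ is within $b$ of $(j-t)\nu'$.

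Put $y=j\nu-S$. Since $(j-t)/(j-L)\le4/3$,
$$|y-t\mu|\le b+(t+4L/3)|\nu-\mu|\le2b.$$
Append $t$ entries drawn from $\kappa_y$. The resulting $j$-tuple has sum $j\nu$, and its intensity is at most $(j-t)G'+LF\le\frac43j\widetilde G$. Therefore
$$\widetilde G=\tfrac34P+\tfrac14H,$$
where $P$ is $j$-mixable and both $P$ and $H$ are distributions on $[0,b]$ with mean $\nu$.

Set $H_0=G$, and apply this decomposition successively to $\widetilde G=(G+H_i)/2$. We obtain $G+H_i=\frac32P_i+\frac12H_{i+1}$. Multiplying by $2^{-i}$ and summing gives $G=\sum_{i\ge0}2^{-i-1}P_i$. All the $P_i$ have mean $\nu$, so $G$ is $j$-mixable. ∎

Apply Lemma 4.1 to the density $f(x)[1+(\nu-\mu)(x-\mu)/\sigma^2]$, which has mean $\nu$. If $j\in\{k-1,k,k+1\}$ and $y\in[c-b,c]$, then $y/j\to\mu$ uniformly as $c\to\infty$. We may therefore choose $c_0$ so that, under (A), $k\ge4$ and for all such $j,y$ there is a random $j$-tuple with sum $y$ and intensity density
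$$f(x)\big[\,j+(y-j\mu)(x-\mu)/\sigma^2\,\big]. \tag{3}$$

Our fixed-capacity policy combines $N$ new orders with $m\le N$ old orders of given weights $z_1,\dots,z_m\in[0,b]$. Put $z_0=0$. A *plan* is a family of measures $\Gamma_0,\dots,\Gamma_m$ on finite tuples such that:

- the tuples of $\Gamma_i$ have sum $c-z_i$;
- the total mass $|\Gamma_i|$ equals $1/N$ for $i\ge1$;
- the intensity of $\sum_i\Gamma_i$ is at most $F$.

If this intensity has mass $1-\zeta$, we call $\zeta$ the *deficiency* of the plan. The next lemma plays the role of the interior condition in [6].

**Lemma 4.2.** *Assume (A) or (B), and let $r$ be the largest integer strictly below $q$. There is $\delta\in(0,1]$ such that any $m\le\delta N$ old orders admit a plan with deficiency zero in which every tuple has at least $r$ entries.*

*Proof.* Assume (A). For $i\ge1$, let $N\Gamma_i$ be the law in (3) with $j=k$ and $y=c-z_i$. Let $\Gamma_0$ combine the laws with $y=c$ and $j=r,\,k+1$, with masses $x_-$ and $x_+$. By (3), the total intensity equals $F$ as soon as it has mass $1$ and first moment $\mu$, that is,
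$$rx_-+(k+1)x_+=1-\frac{km}N,\qquad c(x_-+x_+)=\mu-\frac1N\sum_{i=1}^m(c-z_i).$$
For $m=0$ the solution is strictly positive, because $r<q<k+1$. It remains positive when $m/N$ is small.

Assume (B). Then $\mu\le b/2$, so $r\ge2$. Call a measure *$y$-packable* if it is the intensity of a measure on tuples with sum $y$ and at least $r$ entries. We use a theorem of Wang and Wang [22]: for $j\ge2$, a distribution with a nonincreasing density on $[u_1,u_2]$ and mean at least $u_1+(u_2-u_1)/j$ is $j$-mixable.

We begin with uniform measures, following a classical decomposition (see [4]). Let $0<u<2y/r$, let $j\ge r$ be the largest integer strictly below $2y/u$, and put $u'=2y/j-u$. Then $0<u'\le u/2$. The uniform distribution on $[u',u]$ has mean $y/j$, so it is $y$-packable. Repeating this step with $u'$ shows that Lebesgue measure on $[0,u]$ is $y$-packable.

Write $F=\int\mathrm{Unif}[0,u]\,\rho(du)$. Since $\int(u/2-c/r)\,d\rho<0$, we can split $\rho=\rho_1+\rho_2$, where $\int(u/2-c/r)\,d\rho_1=0$ and $\rho_2\ne0$ is concentrated on $\{u<2c/r\}$. The part of $F$ belonging to $\rho_1$, if nonzero, has a nonincreasing density and mean $c/r>b/r$. It is therefore $c$-packable.

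For $u<2c/r$, run the preceding iteration with $y=c$ until its endpoint $v(u)>0$ is below $2(c-b)/r$. Put
$$H=\int u^{-1}\,\mathrm{Leb}|_{[0,v(u)]}\ \rho_2(du).$$
Then $F-H$ is $c$-packable, and $H$ is $y$-packable for every $y\in[c-b,c]$. Let $\mu_H=\int x\,dH>0$. Build $\Gamma_i$ from the fraction $(c-z_i)/(N\mu_H)$ of $H$, with $y=c-z_i$; it then has mass $1/N$. For $\delta=\mu_H/c$ these fractions add up to at most one. The rest of $F$ is $c$-packable and gives $\Gamma_0$. ∎

To round a plan we use Kahn's fractional form of the Frankl–Rödl–Pippenger theorem [12], in the following version. For every $J$ and $\eta>0$ there is $\alpha>0$ with this property. Suppose a hypergraph on $n$ vertices has edges of sizes between $2$ and $J+1$, with weights $\omega(e)\ge0$. Suppose the total weight through each vertex is at most $1$, and through each pair of vertices at most $\alpha$. Then some family of disjoint edges covers at least $\sum_e|e|\omega(e)-\eta n$ vertices.

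**Lemma 4.3.** *Fix $c$, an integer $r\ge2$ and $\eta>0$. There are $A,\gamma>0$ such that the following holds for all large $N$, with $\Delta=AN^{-(r-1)}$. Let $m\le N$ old orders have a plan with deficiency $\zeta$, and suppose that either*

*(i) all its tuples have at least $r$ entries, or*

*(ii) $r\ge3$, the tuples of $\Gamma_0$ have $r$ entries, the others have $r-1$ entries, and $z_1,\dots,z_m$ lie in distinct bins $[u\Delta,(u+1)\Delta)$, $u\in\mathbb Z$.*

*Add $N$ new orders with independent weights of law $F$. With probability at least $1-e^{-\gamma N}$, all but at most $(\zeta+\eta)N$ of the $N+m$ orders can be divided into loads with weights in $[c-\Delta,c]$. In case (ii), each load has exactly $r$ orders.*

*Proof.* **Smoothing the plan.** Define the *coverage* of a family $(\Gamma_i)$ as the mass of its intensity plus $\sum_{i\ge1}|\Gamma_i|$. It is initially $1-\zeta+m/N$. We make three changes.

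First, discard the tuples with more than $J$ entries. They have mass at most $1/J$, so their intensity has first moment at most $c/J$. Splitting entries at $J^{-1/2}$ and using $f\le M$, we see that this intensity has mass at most $(M+c)J^{-1/2}$.

Second, add to each $j$-tuple a centered exchangeable Gaussian vector with sum zero and coordinate variance $h^2$. Subtract $U/j$ from each entry, where $U$ is uniform on $[0,\Delta]$, and permute the entries at random. If $\phi_h$ is the $N(0,h^2)$ density, the new intensity density $\tilde f$ satisfies
$$\int(\tilde f-f)^+\le\|f*\phi_h-f\|_1+\Delta/h.$$

Third, keep a tuple $x$ with probability $\prod_s\min\{1,f(x_s)/\tilde f(x_s)\}\mathbf 1\{f(x_s)\ge h\}$. The intensity is then at most $F$, and the discarded tuples have mass at most $\int(\tilde f-f)^++hb$.

Choose $J$ large and then $h$ small, independently of the plan, so that the coverage lost is at most $\eta/4$ once $\Delta$ is small. Below, $C$ denotes constants that do not depend on $A$, $N$ or the plan.

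The modified $\Gamma_i$ has a symmetric density $p_{ij}$ on $j$-tuples. It is supported where the sum lies in $[c-z_i-\Delta,\,c-z_i]$ and $f\ge h$ at every entry. Any $j-1$ coordinates of the Gaussian vector have a bounded joint density. Hence $p_{ij}\le C|\Gamma_i|/\Delta$, and every marginal density of $p_{ij}$ on fewer than $j$ coordinates is at most $C|\Gamma_i|$. Here $|\Gamma_i|$ is the original mass, and $\sum_i|\Gamma_i|\le1$.

**A weighted hypergraph.** The vertices are the $N+m$ orders. For a set $e$ of $j$ new orders, let the edge $(i,e)$ consist of $e$ and, if $i\ge1$, old order $i$. Give it the weight
$$\omega(i,e)=\frac{N}{\binom Nj}\,\frac{p_{ij}(w_e)}{\prod_{v\in e}f(w_v)},\qquad w_e=(w_v)_{v\in e}.$$
Every edge of positive weight is a load of the required kind. Write $\omega_x$ and $\omega_{xy}$ for the total weight through a vertex and through a pair. An old vertex has $\mathbb E[\omega_x]\le1$. A new vertex has $\mathbb E[\omega_x\mid w_x]\le1$, because the intensity is at most $F$. Moreover,
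$$\mathbb E\sum_x\omega_x\ge N+m-(\zeta+\eta/4)N. \tag{4}$$

We claim that, for every $e$,
$$\sum_i\omega(i,e)\le C/A. \tag{5}$$
If $|e|\ge r$, the sum is at most $CN^{1-r}/\Delta$. If $|e|=r-1$, we are in case (ii). Then at most two old orders contribute, each at most $CN^{2-r}/(N\Delta)$. This proves (5).

Now fix an edge $(i,e)$ and a pair $\{x,y\}$ in it, and condition on $w_e$. By (5), the edges $(i',e')$ with $e'\subseteq e$ have total weight at most $C/A$. If $|e'|=j$ and $|e'\cap e|=s<j$, the bound on marginals gives
$$\mathbb E[\omega(i',e')\mid w_e]\le CN^{1-j}|\Gamma_{i'}|,$$
and there are at most $CN^{j-s}$ such sets $e'$. For $(i',e')$ to contain $\{x,y\}$, either $s\ge2$, or $s=1$ and $i'=i\ge1$. In both cases the total contribution is at most $C/N$. Thus $\mathbb E[\omega_{xy}\mid w_e]\le C/A+C/N$. Multiplying by $\omega(i,e)$ and summing over edges and their pairs gives
$$\Xi:=\mathbb E\sum_{\{x,y\}}\omega_{xy}^2\le CN(1/A+1/N). \tag{6}$$

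Two edges that share only the vertex $x$ have independent weights, conditionally on $w_x$ if $x$ is new. So the expected conditional variance of $\omega_x$ is at most $\sum_y\mathbb E[\omega_{xy}^2]$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_x(\omega_x-1)^+\le2\sqrt{N\Xi}.$$

**Rounding.** Delete every edge that contains a pair with $\omega_{xy}>\alpha$. Then reduce weights until $\omega_x\le1$ at every vertex. The expected weight removed is at most $\Xi/\alpha+2\sqrt{N\Xi}$.

Take $\alpha$ from Kahn's theorem with error $\eta/8$. By (6), for $A$ and then $N$ large, these deletions lower (4) by at most $\eta N/4$. The least number of orders left uncovered by disjoint loads therefore has expectation at most $(\zeta+3\eta/4)N$. Here we allow only loads of at most $J+1$ orders, and of exactly $r$ orders in case (ii).

Changing one weight changes this least number by at most $J+1$. The bounded differences inequality [18] completes the proof. ∎

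## 5 Comparison of $AOD$ under a Fixed Capacity

A positive fraction of the trucks must carry at most $k$ orders. Among orders that arrive close together, few sets of that size nearly fill a truck. This gives the lower bound.

**Theorem 5.1.** *Let $k\ge2$ and $p=1/q-1/(k+1)>0$. Every $\varepsilon$-efficient informed policy satisfies*
$$\lambda\,AOD\ge\frac p2\left[\Big(\frac{p^2}{16\mu M\varepsilon}\Big)^{1/(k-1)}-1\right].$$

*Proof.* Assume $B=\lambda AOD<\infty$, and fix $s,y>0$. Call the difference between the largest and smallest order index in a truck its *span*. Each of the first $K_n$ trucks is of at least one of four kinds.

1. It has more than $k$ orders. There are at most $n/(k+1)$ of these.
2. Its span exceeds $s$. Its earliest order then contributes more than $s$ to $\sum_{i\le n}Q_i$, so there are at most $s^{-1}\sum_{i\le n}Q_i$ of these.
3. Its unused capacity exceeds $y$. There are at most $V_n/y$ of these.
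4. It has at most $k$ orders, span at most $s$, and weight in $[c-y,c]$.

At most $n(s+1)^{k-1}$ subsets of $\{1,\dots,n\}$ have the size and span of the fourth kind. Each has weight in $[c-y,c]$ with probability at most $My$. Lemmas 3.1 and 3.2 give
$$p\le B/s+\mu\varepsilon/y+My(s+1)^{k-1}.$$
Take $s>2B/p$ and minimize over $y$. Then $p/2\le2\sqrt{\mu M\varepsilon(s+1)^{k-1}}$. Letting $s\downarrow2B/p$ gives the claim. ∎

The next theorem shows that this exponent is attained online.

**Theorem 5.2.** *Assume (A), or assume (B) and that $q$ is not an integer. There are constants $0<C_1<C_2$, depending only on $F$, $b$ and $c$, such that for all sufficiently small $\varepsilon$,*
$$C_1\,\varepsilon^{-1/(k-1)}\le\lambda\,AOD^*(c,\varepsilon)\le C_2\,\varepsilon^{-1/(k-1)}.$$
*The upper bound is achieved by a policy that never has more than $C_2\varepsilon^{-1/(k-1)}$ orders waiting.*

*Proof.* Theorem 5.1 gives the lower bound. We prove the upper bound here for non-integer $q$, and in the Appendix for integer $q$ under (A).

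Take $\delta$ from Lemma 4.2, where now $r=k$. Take $A,\gamma$ from Lemma 4.3 with $\eta=\delta$. Divide the arrivals into rounds of $N$ orders.

At the end of each round, try to divide all but at most $\delta N$ of the waiting orders into loads with weights in $[c-AN^{1-k},c]$. If this is possible, dispatch those loads. Otherwise, ship every waiting order in its own truck.

Each round starts with at most $\delta N$ old orders, so $Q\le2N$ at all times. By Lemmas 4.2 and 4.3, a round fails with conditional probability at most $e^{-\gamma N}$. The expected unused capacity per order is therefore at most
$$2AN^{1-k}+2ce^{-\gamma N}\le CN^{1-k}.$$
Since $cK_n\le\sum_{i\le n}w_i+V_n$, the policy is $\varepsilon$-efficient for $N=\lceil(C/(\mu\varepsilon))^{1/(k-1)}\rceil$. Lemma 3.1 gives $\lambda AOD\le2N$. ∎

A timetable cannot absorb the fluctuations of the arriving weight, however well its trucks are packed. We record this by the standard second-moment argument for queues; compare [14].

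**Theorem 5.3.** *Every TP with period $T=q/((1+\varepsilon)\lambda)$ satisfies*
$$\lambda\,AOD\ge\frac{\mu^2+\sigma^2}{2\mu b\varepsilon}-\frac c{2b}.$$

*Proof.* Let $X_i$ be the weight arriving in period $i$. Then $d:=c-\mathbb E[X_i]=\varepsilon\lambda T\mu$ and $\mathrm{Var}(X_i)=\lambda T(\mu^2+\sigma^2)$. The weight left after departure $i$ is at least $Y_i$, where $Y_0=0$ and $Y_i=(Y_{i-1}+X_i-c)^+$.

The stationary version $Y$ has finite second moment. With $X$ an independent copy of $X_1$, the variable $I=(c-Y-X)^+$ satisfies $I\le c$ and $\mathbb E[I]=d$. Squaring the recursion gives
$$2d\,\mathbb E[Y]=\mathbb E[(X-c)^2]-\mathbb E[I^2]\ge\mathrm{Var}(X)-cd.$$
At least $Y_i/b$ orders wait throughout period $i+1$. The ergodic theorem and Fatou's lemma give $\lambda AOD\ge\mathbb E[Y]/b$. ∎

## 6 Comparison of $AOD$ under a Large Capacity

The function $g(\beta)=(1+\beta)\log(1+\beta)-\beta\log\beta$ is the entropy of the geometric distribution on $\{0,1,\dots\}$ with mean $\beta$. It increases from $g(0)=0$ to infinity. In the policy below, an order skips about $\beta$ trucks on average. The freedom to choose which orders skip supplies the accuracy of the loads.

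**Theorem 6.1.** *Fix $F$. Let $c\to\infty$ and $\varepsilon\to0$ with $q^{-1}\log(1/\varepsilon)\to R\in[0,\infty)$. Then*
$$\frac{\lambda\,AOD^*(c,\varepsilon)}{q}\longrightarrow\frac12+g^{-1}(R).$$
*The limit is the same for informed policies.*

*Proof of the lower bound.* Consider an $\varepsilon$-efficient informed policy with $B=\lambda AOD<\infty$. Its *schedule* before $\tau_{n+1}$ lists, for each truck $i$, the number $m_i\ge0$ of arrivals since the previous departure and the set of orders loaded. To each possible schedule $\mathcal S$ assign the number
$$P(\mathcal S)=\frac1{n+1}\prod_i\frac1{(m_i+2)^2(k_i+1)^2\binom{k_i+\ell_i}{k_i}}.$$
A schedule has at most $n$ trucks. Given the earlier trucks, $m_i$ and $k_i$, there are $\binom{k_i+\ell_i}{k_i}$ possible loads. Hence $\sum_{\mathcal S}P(\mathcal S)\le1$.

Let $\psi(y)=(Mq\varepsilon)^{-1}e^{-y/(q\varepsilon)}\mathbf 1\{y\ge0\}$. In a fixed schedule the loads have independent weights $S_i$, each with density at most $M$. Therefore
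$$\mathbb E\sum_{\mathcal S}P(\mathcal S)\prod_i\psi(c-S_i)\le1.$$
Keep only the term of the schedule actually used, and apply Jensen's inequality. This gives
$$\mathbb E[K_n]\log\frac1{Mq\varepsilon}-\frac{\mathbb E[V_n]}{q\varepsilon}\le\mathbb E\log\frac1{P(\mathcal S)}.$$
We have $\log u\le\log q+u/q$, and both $\sum m_i$ and $\sum k_i$ are at most $n$. By Lemma 3.2 and $\varepsilon$-efficiency, as $n\to\infty$,
$$\frac nq\log\frac1\varepsilon\le\mathbb E\sum_{i\le K_n}\log\binom{k_i+\ell_i}{k_i}+O\Big(\frac{n\log q}q\Big)+o(n). \tag{7}$$

Fix $\beta>0$, and put $\theta=q^{-1}\log(1+1/\beta)$ and $\varphi(u)=u\log(2\sinh(\theta u/2))$. The inequality $\binom{u+\ell}{u}x^\ell(1-x)^u\le1$, with $x=e^{-\theta u}$, yields
$$\log\binom{u+\ell}u\le\theta\Big(u\ell+\frac{u^2}2\Big)-\varphi(u). \tag{8}$$
With $y=\theta u/2$ we have $\varphi''(u)=\theta(\sinh2y-y)/(2\sinh^2y)>0$. Hence $\varphi(k_i)\ge\varphi(q)+\varphi'(q)(k_i-q)$. Both $\varphi(q)/q$ and $\varphi'(q)$ depend only on $\beta$, so Lemma 3.2 gives
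$$\mathbb E\sum_{i\le K_n}\varphi(k_i)\ge n\varphi(q)/q-O(\varepsilon n)-o(n).$$

Sum (8) over the trucks, apply Lemma 3.1, and substitute in (7). Letting $n\to\infty$ and then $c\to\infty$, we get
$$R\le\theta B-\frac{\varphi(q)}q+o(1)=g(\beta)+\log\Big(1+\frac1\beta\Big)\Big(\frac Bq-\frac12-\beta\Big)+o(1).$$
If $R>0$, choose $\beta=g^{-1}(R)$. If $R=0$, let $\beta\downarrow0$. In either case $\liminf B/q\ge\frac12+g^{-1}(R)$.

*Proof of the upper bound.* The difficulty is that searching a pool of orders for a good load biases the orders left in it. We avoid this by rejection sampling: a few new arrivals determine the load in such a way that the set removed from the pool is exactly uniform. The collision estimate below is the one underlying subset-sum hashing [11].

Fix $\beta$ with $g(\beta)>R$, and let $c$ be large. Put
$$x=\frac\beta{1+\beta},\qquad j=\lfloor q-q^{9/10}\rfloor,\qquad n_s=\lfloor jx^s\rfloor,\qquad\Delta=\frac b{\lceil1/\varepsilon\rceil}.$$
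Let $D=O(\log q)$ be the first $s$ with $n_s=0$.

The policy works in cycles. It keeps a *pool* and a *stock* of orders, and the stock is initially empty. Between cycles the pool consists of cohorts of ages $s=1,\dots,D-1$ and sizes $n_s$; initially these are filled with the first arrivals. The pool then has $\ell=\sum_{s\ge1}n_s\le\beta j$ orders. Each cycle begins by collecting $j$ arrivals as the cohort of age $0$.

A *selection* specifies $n_s-n_{s+1}$ positions in the cohort of age $s$, for each $s\ge0$. It has $j$ orders in all. Every cycle removes one selection, after which the cohorts age by one. By Stirling's formula, the number of selections is
$$\Omega=\frac{j!}{\prod_s(n_s-n_{s+1})!}\ge e^{(g(\beta)-o(1))q}\ge1/\Delta.$$

**Usable selections.** Divide the line into *bins* $[u\Delta,(u+1)\Delta)$ and *cells* $[vb,(v+1)b)$, so that each cell is a union of bins. Let $\pi(u)$ be the fraction of selections whose weight lies in bin $u$.

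- A bin is *light* if $\pi(u)\le q^{1/9}\Delta$.
- A cell is *active* if it meets $[j\mu-q^{2/3},\,j\mu+q^{2/3}]$ and its light bins have total $\pi$-mass at least $q^{-7/9}$.
- A selection is *usable* if its weight lies in a light bin of an active cell.

Suppose the pool weights are i.i.d. with law $F$. Two distinct selections then fall in the same bin with probability at most $M\Delta$. So $\mathbb E\sum_u\pi(u)^2\le1/\Omega+M\Delta\le(1+M)\Delta$. By the inequalities of Markov and Chebyshev, a uniform selection is unusable with probability at most
$$(1+M)q^{-1/9}+\sigma^2q^{-1/3}+O(q^{2/3})\,q^{-7/9}=O(q^{-1/9}). \tag{9}$$

**One cycle.** After collecting the new cohort, proceed as follows.

1. Draw a uniform selection. If it is unusable, move it to the stock and end the cycle. Otherwise retain only the index $v$ of its cell.
2. Set aside orders from the stock, followed by new arrivals if the stock runs out, until their weight $Z$ first reaches $c-(v+1)b-t\mu$. This threshold is $(1+o(1))\mu q^{9/10}$.
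3. Take the next $t$ arrivals, and let $Y$ be their total weight. If $c-Z-Y\in[(u+1)\Delta,(u+2)\Delta)$ for a light bin $u$ of cell $v$, accept them with probability
$$\frac a{f^{*t}(Y)}\cdot\frac{\pi(u)}{q^{1/9}\Delta}.$$
If they are not accepted, move them to the stock and repeat this step.
4. Draw a uniform selection among those with weight in the accepted bin $u$. Dispatch it together with the orders set aside and the $t$ accepted orders.

The values of $Y$ that can be accepted satisfy $|Y-t\mu|\le2b$. By (2), the acceptance probability is at most one. Every truck has unused capacity between $0$ and $2\Delta\le2b\varepsilon$, so the policy is $\varepsilon$-efficient for large $c$.

Condition on the past and on the pool. A trial in step 3 is accepted with bin $u$ with probability $aq^{-1/9}\pi(u)$. Thus the number of trials is geometric, with success probability at least $aq^{-8/9}$, and its law does not depend on $Z$.

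The accepted bin has probability proportional to $\pi(u)$ among the light bins of cell $v$. So step 4 returns a uniform usable selection from cell $v$, which is the conditional law of the selection drawn in step 1. Consequently, *the selection removed in each cycle is exactly uniform, given the past and the pool.*

It follows that the removed sets of positions and the weights of the successive cohorts are mutually independent. The pool in cycle $i$ is therefore i.i.d., and (9) applies in every cycle. For $i>D$ the pool consists of cohorts collected after cycle $i-D$, so it is also independent of the history up to the end of that cycle.

**The stock.** Let $H_i$ be the number of orders in stock after cycle $i$, and put $d=\mu q^{9/10}/(2b)$. Step 2 removes at least $\min(H_{i-1},d)$ orders from the stock. Hence
$$H_i\le(H_{i-1}-d)^++A_i,$$
where $A_i=j+d$ if the cycle ends in step 1, and $A_i$ is $t$ times the number of trials otherwise. By (9),
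$$\mathbb E[A_i]=O(q^{8/9})=o(d),\qquad\mathbb E[A_i^2]=O(q^{17/9}).$$

The conditional law of $A_i$ depends only on the pool, so the $A_i$ in each residue class modulo $D$ are i.i.d. Iterating the recursion bounds $H_i-d$ by the largest backward partial sum of the variables $A_s-d$. Split this sum into its $D$ residue classes. The maximum of a random walk with negative drift has mean at most the step variance divided by twice the absolute drift [14]. Uniformly in $i$, we obtain
$$\mathbb E[H_i]\le d+O(Dq^{17/9}/d)=o(q).$$

**The delay.** Let $U_i$ be the number of arrivals during steps 2 and 3 of cycle $i$. Given the past, its first and second moments are $O(q^{9/10})$ and $O(q^{9/5})$. The sum of $Q_n$ over the arrivals of cycle $i$ is at most
$$j(\ell+j/2)+(j+U_i)H_{i-1}+U_i(\ell+j+U_i).$$
Its expectation is at most $(\beta+\frac12)j^2+o(q^2)$. Every cycle contains at least $j$ arrivals, so Lemma 3.1 gives $\lambda AOD\le(\beta+\frac12+o(1))q$. Let $\beta\downarrow g^{-1}(R)$. ∎

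**Remark 6.2.** For $R=0$, the delay is asymptotically that of identical orders in [23]. Thus any subexponentially small fraction of unused capacity costs no additional delay to first order. For $\varepsilon=4^{-q}$ we have $\beta=1$, so the optimal delay is asymptotically one and a half mean cycles. By Theorem 5.3, a TP with the same frequency has a delay exponential in $q$.

## 7 Conclusion

We have determined how order delay trades against truck utilization for Poisson orders with a bounded weight density of bounded support. For a fixed capacity, the optimal delay has order $\varepsilon^{-1/(\lfloor q\rfloor-1)}$ if the capacity is large enough, or if the density is nonincreasing and $q$ is not an integer (Theorem 5.2). For growing capacities, the optimal delay is given to first order by the geometric entropy function (Theorem 6.1).

Several questions remain. The constants in Theorem 5.2 do not match. For small capacities we have not treated general densities, and under (B) with integer $q$ our arguments place the exponent only between $1/(q-1)$ and $1/(q-2)$. Finally, the policy of Section 6 enumerates exponentially many selections, and we do not know the corresponding trade-off for policies that run in polynomial time.

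## Appendix: The Case with Integer $q$

We complete the proof of Theorem 5.2 under (A) when $q=k$. Trucks with more than $k$ orders must now be offset by trucks with fewer, and the latter are filled less accurately. We therefore use trucks with exactly $k$ orders in all but a fraction $O(1/N)$ of the rounds.

For old orders $z_1,\dots,z_m$, define their *excess* $E=\sum_i(z_i-\mu)$. Let $N\Gamma_i$ be the law in (3) with $j=k-1$ and $y=c-z_i$. These measures have total intensity density
$$f(x)\big[(k-1)m-E(x-\mu)/\sigma^2\big]/N.$$
Put $\zeta=b|E|/(\sigma^2N)$. Let $\Gamma_0$ be the law in (3) with $j=k$ and $y=c$, scaled to have intensity $(1-\zeta-(k-1)m/N)F$. After decreasing the $\delta$ of Lemma 4.2, this factor is positive whenever $m\le\delta N$. We obtain a plan with deficiency $\zeta$ and the tuple sizes required in Lemma 4.3(ii).

Put $C_0=1+2b^2/\sigma^2$ and $\eta=\delta/(4C_0)$. Let $\Delta=AN^{1-k}$ and $\Delta'=A'N^{2-k}$ be the tolerances of Lemma 4.3 for $r=k$ and $r=k-1$. Let $m'$ be $m$ minus the number of $\Delta$-bins occupied by old orders, and define
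$$\Psi=\frac b{\sigma^2}|E|+\Big(1+\frac{b^2}{\sigma^2}\Big)m'\ \le\ C_0m.$$
Each round of $N$ arrivals is of one of two types.

- If $\Psi\le\delta N/2$, the round is *fine*. Choose one old order from each occupied bin. The chosen orders have excess at most $|E|+bm'$ in absolute value. Apply Lemma 4.3(ii) to them, with the plan above. This gives trucks with exactly $k$ orders and unused capacity at most $\Delta$. Counting the $m'$ orders not chosen, at most $\Psi+\eta N\le\delta N$ orders remain.
- Otherwise the round is *coarse*. Lemmas 4.2 and 4.3(i), with $r=k-1$, give trucks with unused capacity at most $\Delta'$ and leave at most $\eta N$ orders.

If the required packing does not exist, ship every waiting order separately. This has conditional probability at most $e^{-\gamma N}$ for some $\gamma>0$. Every round thus starts with $m\le\delta N$, and $\Psi\le\delta N/4$ after a coarse round.

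Fix $\theta\in(0,1)$, and consider the $\lfloor\theta N\rfloor$ rounds after a coarse round. As long as they are fine and successful, $E$ changes only by the centered weights of the arrivals and the unused capacity of the trucks, because $c=k\mu$. There are three contributions to the growth of $\Psi$.

1. By Doob's inequality, the largest absolute partial sum of the centered weights has mean at most $2\sigma\sqrt\theta\,N$.
2. The total unused capacity is at most $2N^2\Delta=o(1)$.
3. Departures do not increase $m'$. An arrival can increase it only by falling in an occupied bin, which has conditional probability at most $2NM\Delta$. The expected number of such arrivals is at most $2MN^3\Delta=O(1)$, since $k\ge4$.

Choose $\theta$ small and then $N$ large. By Markov's inequality, with conditional probability at least $1/2$ no failure occurs and $\Psi$ grows by less than $\delta N/4$. On that event all $\lfloor\theta N\rfloor$ rounds are fine.

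Such runs of fine rounds are disjoint. Hence the expected number of coarse rounds among the first $n$ rounds is at most $2(n+\theta N)/\lfloor\theta N\rfloor$. The long-run expected unused capacity per order is then at most
$$2\Delta+O(1/N)\,\Delta'+2ce^{-\gamma N}=O(N^{1-k}).$$
At most $2N$ orders ever wait. Choosing $N$ as in the proof of Theorem 5.2 completes the argument. ∎
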